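# Annealed Working Sets for Training Structural SVMs with Few Inference Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of training a Structural Support Vector Machine (SSVM) is usually measured in calls to loss-augmented inference. For the hinge loss, the standard online methods reach objective error $\epsilon$ in $\tilde O(1+lG^2/\epsilon)$ passes over $l$ examples, where $G$ bounds the slope of one example's weighted loss.

We give a working set algorithm that needs $\tilde O(1+G\sqrt{d/\epsilon})$ passes in expectation with $d$ features. It uses only ordinary exact inference, and $l$ enters only through logarithms. The bound also holds for the squared hinge loss, with one additional term that depends on the regularization. The work between calls is polynomial, but heavier than that of online methods.

In particular, when $d\le l$ and the other parameters are fixed, error $G^2d$ takes $O(\log^2 l)$ passes. If the loss weight is not too large, we show that no learner with black-box access to inference can improve this error by more than polylogarithmic factors in polylogarithmically many passes.

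## 1 Introduction

Structured learners differ mainly in how much they extract from each run of the inference procedure. The structured Perceptron (Collins, 2002) uses a predicted structure once and discards it. Cutting plane methods for the SSVM (Tsochantaridis et al., 2004; Joachims et al., 2009) save the structures and optimize over them.

Chang and Yih (2013) combined the two strategies in DCD-SSVM. Their algorithm updates the model after each inference call, keeps a working set for every example, and revisits these sets without further inference. In their experiments it trained an SSVM in about the time of a Perceptron. The bound they stated, $O(\epsilon^{-2}\log(1/\epsilon))$ iterations, does not explain this, and they left a sharper analysis open.

Their results raise a question about all training algorithms. *How accurately can an SSVM be trained with a Perceptron's budget of a few passes, if the saved structures are used as well as possible?*

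For the hinge loss, the known guarantee after $k$ passes is an error of order $G^2l/k$ in the unnormalized objective. Methods that save no structures already attain it (Lacoste-Julien et al., 2013). Faster rates are known with stronger forms of inference, with geometric condition numbers, or with a number of passes proportional to the dimension.

In this paper, we show that working sets support a much better guarantee. The main change is the point at which inference is run. In place of the minimizer of the working set objective, we use the mean of a Gibbs distribution defined by that objective.

Our contributions are as follows.

1. **A faster rate.** For the hinge loss, $k$ passes give error $\tilde O(G^2d/k^2)$ once $k$ exceeds a polylogarithmic threshold. The same holds for the squared hinge loss, with a threshold that also depends on the regularization (Theorem 1).
2. **A lower bound.** Suppose that $d\le l$, that $k$ is at most of order $\sqrt{d/\log l}$, and that the loss weight is not too large. Then every black-box learner can be forced to have error $\Omega(G^2d/(k^3\log l))$ (Theorem 2). The two bounds agree up to polylogarithmic factors when $k$ is polylogarithmic. For larger $k$ a gap remains.
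3. **A result for general finite sums.** An average of $n$ convex 1-Lipschitz functions on $\mathbb R^d$ can be brought within $\epsilon$ of its minimum over the unit ball with $\tilde O(n+\sqrt d/\epsilon)$ subgradient calls (Corollary 1). The classical bounds are $O(1/\epsilon^2)$ and $\tilde O(nd)$.

Sec. 2 fixes notation and reviews earlier work. Sec. 3 presents and analyzes the algorithm, Sec. 4 proves the lower bound, and Sec. 5 concludes.

## 2 Background and Related Work

The training examples are $(\mathbf x_i,\mathbf y_i)$ for $i=1,\dots,l$. For a structure $\mathbf y\in\mathcal Y(\mathbf x_i)$, let
$$\Phi_{\mathbf y_i,\mathbf y}(\mathbf x_i)=\Phi(\mathbf x_i,\mathbf y_i)-\Phi(\mathbf x_i,\mathbf y)\in\mathbb R^d .$$
We assume that these vectors have norm at most $R$. The distance between structures satisfies $0\le\Delta(\mathbf y_i,\mathbf y)\le\Delta_0$ and $\Delta(\mathbf y_i,\mathbf y_i)=0$. Norms are Euclidean, logarithms are natural, and $a_+=\max(a,0)$.

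### 2.1 Structural SVM

Each structure defines an affine function of the weight vector, and the slack of an example is the largest of these:
$$a_{i,\mathbf y}(w)=\Delta(\mathbf y_i,\mathbf y)-w^T\Phi_{\mathbf y_i,\mathbf y}(\mathbf x_i),\qquad h_i(w)=\max_{\mathbf y}a_{i,\mathbf y}(w).$$
Thus $h_i$ is convex, nonnegative and $R$-Lipschitz, with $h_i(0)\le\Delta_0$. Training minimizes
$$P(w)=\tfrac12\|w\|^2+C\sum_{i=1}^l h_i(w)^t. \tag{1}$$
The cases $t=1$ and $t=2$ are the L1-Loss and the L2-Loss SSVM. We write $P^*=\min P$, call $P(w)-P^*$ the *error* of $w$, and set
$$G=CR\Delta_0^{t-1},\qquad P_0=Cl\Delta_0^t\ge P(0).$$

An *inference call* takes a pair $(i,w)$ and returns the function $a_{i,\mathbf y}$ of a structure attaining $h_i(w)$, with ties broken by a fixed rule. A *pass* means $l$ calls, on any examples. A *black-box* learner knows $l,d,C,R,\Delta_0$ and sees the data only through such calls.

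### 2.2 Algorithms for Training SSVM

Table 1 lists guarantees for the L1 loss in the scaling of Eq. (1).

| Method | Inference | Passes |
|---|---|---|
| 1-slack cutting plane | ordinary | $1+l^2G^2/\epsilon$ |
| Stochastic subgradient, block Frank-Wolfe | ordinary | $1+lG^2/\epsilon$ |
| Center of gravity | ordinary | $d$ |
| Smoothing with acceleration | smoothed | $1+G\sqrt{l/\epsilon}$ |
| **Algorithm 1** | ordinary | $1+G\sqrt{d/\epsilon}$ |

Table 1: Passes sufficient for error $\epsilon$. Logarithms, and a factor that depends on the choice of smoothing, are omitted.

**Online and dual methods** The rate $1/\epsilon$ is attained by subgradient methods (Ratliff et al., 2007), dual coordinate ascent (Shalev-Shwartz and Zhang, 2012) and block-coordinate Frank-Wolfe (Lacoste-Julien et al., 2013). Shah et al. (2015) and Osokin et al. (2016) add caches to the last method. They obtain practical gains with the same worst-case rate.

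**Stronger inference** Zhang et al. (2010) and Pillutla et al. (2018) obtain the rate $1/\sqrt\epsilon$ by smoothing, which requires marginal or top-$K$ inference. For general finite sums in high dimension with proximal oracles, Woodworth and Srebro (2016) prove that the fourth row of Table 1 is essentially optimal.

**Dimension-dependent methods** Center of gravity methods (Bertsimas and Vempala, 2004) spend a full pass on each of their $\tilde O(d)$ cuts. Dong et al. (2022) need $\tilde O(\sum_i d_i)$ calls when the $i$-th term depends on $d_i$ coordinates. This is again $d$ passes when all terms share the features. For $d\le l$, Algorithm 1 improves on the first three rows of Table 1 throughout $G^2/d\ll\epsilon\ll G^2l$.

**Ideas used here** Optimization by cooling a Gibbs distribution follows Kalai and Vempala (2006). Cutting at a centroid rests on Grünbaum (1960). Gopi et al. (2022) exploit the concentration of regularized Gibbs distributions in private optimization. Our lower bound adapts the wall function of Bubeck et al. (2019) and uses chains in orthogonal blocks, as Woodworth and Srebro (2016) do. The new step in the upper bound is Lemma 3, which measures the progress made by a single example's cut.

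## 3 An Annealed Working Set Algorithm for Structural SVM

**Working Set** Each example has a set $\mathcal W_i$ of saved structures, initially $\{\mathbf y_i\}$. These sets define
$$m_i(w)=\max_{\mathbf y\in\mathcal W_i}a_{i,\mathbf y}(w),\qquad M(w)=\tfrac12\|w\|^2+C\sum_i m_i(w)^t .$$
Since $0\le m_i\le h_i$, we have $M\le P$. Hence $P(w)-\min M$ is an upper bound on the error of $w$.

**The Query Point** At temperature $\tau>0$, let $\pi$ be the distribution on $\mathbb R^d$ with density proportional to $e^{-M/\tau}$. Define
$$\bar w=\mathbb E_\pi w,\qquad \mu_i=\mathbb E_\pi m_i,\qquad r=R\sqrt\tau,\qquad q_i=\tau+Cr(\mu_i+r)^{t-1}.$$
The algorithm picks an example with probability roughly proportional to $q_i$ and runs inference at an estimate of $\bar w$. For the L1 loss this choice of example is uniform. None of these quantities requires inference.

**Connections to Dual Coordinate Descent** As $\tau\to0$, the point $\bar w$ tends to the minimizer of $M$, which the inference-free updates of DCD-SSVM approach. At that point, a structure with a small violation $u$ guarantees progress of order $u^2/R^2$. At a small positive temperature, we will obtain progress of order $u\sqrt\tau/R$, which is *linear* in the violation. The price is a bias of $d\tau$. Balancing the two gives the rate.

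### 3.1 The Algorithm

Assume $0<\epsilon<P_0$, since otherwise $w=0$ is accurate enough. Let
$$\varrho=3\sqrt{P_0},\qquad K=\varrho+2ClR(\Delta_0+R\varrho)^{t-1},\qquad \Lambda=\log(K/\sqrt\epsilon)>1 .$$
The objective $P$ is $K$-Lipschitz on the ball $\|w\|\le\varrho$.

---

**Algorithm 1** Anneal-SSVM

1. $\mathcal W_i\leftarrow\{\mathbf y_i\}$ for all $i$, and $g\leftarrow P_0$.
2. Start a *phase*: $g\leftarrow g/2$, $\ \tau\leftarrow g/(4d)$, $\ S\leftarrow\lceil 32(K^2/g+l)\rceil$.
3. Draw $S$ independent points, each from a law within total variation distance $1/(4S)$ of $\pi$. Let $\hat w$ be their average, and let $\hat\mu_i$ be the average of $m_i$ over them.
4. Pick $i$ with probability proportional to $\tau+Cr(\hat\mu_i+r)^{t-1}$.
5. Run inference on $(i,\hat w)$ and add the result to $\mathcal W_i$.
6. With probability $1/l$, compute $P(\hat w)$ using $l$ calls and test whether $P(\hat w)-\min M\le g$. If the test is skipped or fails, go to Line 3.
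7. If $g\le\epsilon$, return $\hat w$. Otherwise go to Line 2.

---

We call one execution of Lines 3–6 an *iteration*. Line 3 samples an explicit log-concave density, which takes polynomial time (Lovász and Vempala, 2006). Computing $\min M$ is a convex quadratic program over the working sets. An iteration therefore takes time polynomial in $d$, $l$, $K^2/\epsilon$ and the size of the working sets.

### 3.2 Convergence Analysis

**Theorem 1.** *For $t\in\{1,2\}$, Algorithm 1 stops with probability one and returns a weight vector with error at most $\epsilon$. Its expected number of passes is*
$$O\Big(\Lambda\,G\sqrt{d/\epsilon}\;+\;\Lambda^2\big(1+(t-1)CR^2\big)\Big),$$
*where the hidden constant is absolute.*

We use two standard facts.

* **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
* **(F2)** Let $M-\frac12\|\cdot\|^2$ be convex, let $\pi\propto e^{-M/\tau}$, and let $\varphi$ be $L$-Lipschitz. Then $\operatorname{Var}_\pi\varphi\le L^2\tau$, and $\pi(\varphi-\mathbb E_\pi\varphi\ge u)\le e^{-u^2/(2L^2\tau)}$ for $u\ge0$. Both follow from the logarithmic Sobolev inequality for strongly log-concave measures (Bobkov and Ledoux, 2000).

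Progress is measured by the free energy
$$\Psi=-\tau\log\Big((2\pi\tau)^{-d/2}\int e^{-M(w)/\tau}\,dw\Big),$$
where $2\pi\tau$ is the usual Gaussian normalizer. Within a phase, adding a structure never decreases $\Psi$. The first lemma bounds the bias of the Gibbs distribution and the range of $\Psi$.

**Lemma 1.** *Throughout a phase with target $g$,*
$$\mathbb E_\pi M\le\min M+g/4\qquad\text{and}\qquad \min M\le\Psi\le P^*+g+\tfrac g4\log(K/\sqrt g).$$

*Proof.* Let $w^\circ$ minimize $M$. Convexity gives $M(w)-M(w^\circ)\le(w-w^\circ)^T\nabla M(w)$ almost everywhere. By integration by parts, the right side has expectation $d\tau=g/4$.

Next, $M(w)\ge\min M+\frac12\|w-w^\circ\|^2$. Integrating this bound gives $\Psi\ge\min M$.

Finally, the minimizer $w^*$ of $P$ has norm at most $\sqrt{2P_0}$, and $g/K\le\sqrt{P_0}/3$. Hence $M\le P\le P^*+g$ on the ball of radius $g/K$ around $w^*$. This ball contains a cube of side $2g/(K\sqrt d)$. Restricting the integral to the cube gives
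$$\Psi\le P^*+g+d\tau\log\frac{K\sqrt{2\pi\tau d}}{2g}\le P^*+g+\frac g4\log\frac K{\sqrt g}.\qquad\square$$

The second lemma is a standard functional form of Grünbaum's inequality. We include its short proof.

**Lemma 2.** *If $V:\mathbb R^d\to\mathbb R$ is concave and $\pi$-integrable, then $\pi(V\ge\mathbb E_\pi V)\ge1/e$.*

*Proof.* Let $\sigma(u)=\pi(V\ge u)$. The set $\{(w,u):V(w)\ge u\}$ is convex, so $-\log\sigma$ is convex by (F1). Also $\pi(\sigma(V)\le p)\le p$ for all $p\in[0,1]$, so $\mathbb E_\pi[-\log\sigma(V)]\le1$. Jensen's inequality gives $-\log\sigma(\mathbb E_\pi V)\le1$. $\square$

The third lemma is the main step.

**Lemma 3.** *Let $a=a_{i,\mathbf y}$ for some structure $\mathbf y$, and define its excess by*
$$\xi=a(\bar w)_+^t-\mathbb E_\pi m_i^t .$$
*Adding $\mathbf y$ to $\mathcal W_i$ increases $\Psi$ by at least $\tau C\xi/(700\,q_i)$.*

*Proof.* We may assume $\xi>0$, and we drop the index $i$. Put
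$$\bar a=a(\bar w)=\mathbb E_\pi a,\qquad u=\bar a-\mu,\qquad X=C\xi/q .$$
Since $\mathbb E_\pi m^t\ge\mu^t$, we have $u>0$ and $\xi\le\bar a^t-\mu^t$. Since $q\ge\tau$, we have $C\xi/\tau\ge X$. The increase in $\Psi$ equals $\tau\gamma$, where
$$\gamma=-\log\mathbb E_\pi e^{-CD/\tau},\qquad D=(a_+^t-m^t)_+ .$$
We show that $\gamma\ge X/700$.

*Case 1: $X\le250$.* Let
$$V=\bar a^t+t\bar a^{t-1}(a-\bar a)-m^t .$$
This function is concave and has mean $\xi$. Its first two terms form a tangent to the convex map $a\mapsto a_+^t$, so $V\le D$. By Lemma 2, $D\ge\xi$ with probability at least $1/e$. Therefore
$$\gamma\ge1-\mathbb E_\pi e^{-CD/\tau}\ge(1-e^{-X})/e\ge X/700 .$$
The last inequality holds at $X=0$ and $X=250$, and in between by concavity.

*Case 2: $X>250$.* For both values of $t$,
$$X\le\frac{\bar a^t-\mu^t}{r(\mu+r)^{t-1}}\le\frac{2u}r+\frac{u^2}{r^2}.$$
Hence $u\ge r$ and $u^2/r^2\ge X/3$. The functions $a$ and $m$ are $R$-Lipschitz. By (F2), the inequalities $a\ge\bar a-u/4$ and $m\le\mu+u/4$ both hold except with probability at most
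$$2e^{-u^2/(32r^2)}\le2e^{-X/96}.$$
When they hold,
$$D\ge(\bar a-u/4)^t-(\mu+u/4)^t=\tfrac12(\bar a^t-\mu^t)\ge\xi/2 .$$
Thus $e^{-\gamma}\le e^{-X/2}+2e^{-X/96}\le3e^{-X/96}$, and $\gamma\ge X/96-\log3\ge X/700$. $\square$

**Proof of Theorem 1.** The test in Line 6 certifies the error of the output, so it remains to count calls. Fix a phase with target $g$, and note that $\epsilon/2<g\le P_0/2$.

*Total progress.* At the start of the phase, $\min M\ge P^*-2g$. In the first phase this follows from $M\ge0$, and in later phases from the test that ended the previous one. By Lemma 1, $\Psi$ increases during the phase by at most
$$3g+\tfrac g4(\Lambda+1)\le4g\Lambda. \tag{2}$$

*The sampling weights.* Lemma 1 gives $\mathbb E_\pi M\le\frac98P_0$. By Jensen's inequality, $\|\bar w\|\le\frac32\sqrt{P_0}$. For $t=2$ we also get $C\sum_i\mu_i^2\le\frac98P_0$, so $\sum_i\mu_i\le2l\Delta_0$. For both losses, therefore,
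$$\sum_iq_i\le Q:=l\big(\tau+2G\sqrt\tau+(t-1)CR^2\tau\big). \tag{3}$$

*Accurate iterations.* Call an iteration *accurate* if
$$\|\hat w-\bar w\|\le g/(4K)\quad\text{and}\quad|\hat\mu_i-\mu_i|\le r/2\ \text{ for all }i .$$
By (F2), $\mathbb E_\pi\|w-\bar w\|^2\le d\tau$ and $\operatorname{Var}_\pi m_i\le r^2$. For exact samples, Chebyshev's inequality bounds the failure probability by $4K^2/(Sg)+4l/S\le1/4$. Approximate sampling adds at most $1/4$. Given the past, each iteration is thus accurate with probability at least $1/2$. In an accurate iteration, Line 4 picks each $i$ with probability at least $q_i/(3Q)$.

*Progress in one iteration.* Call an iteration *ready* if $P(\hat w)-\min M\le g$ just after Line 3. Consider an iteration that is accurate but not ready. For each $i$, let $a_i$ be the function that inference on $(i,\hat w)$ would return, and let $\xi_i$ be its excess. Define
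$$A(w)=\tfrac12\|w\|^2+C\sum_ia_i(w)_+^t .$$
Then $A(\hat w)=P(\hat w)$. Moreover, $A$ is $K$-Lipschitz on the ball of radius $\varrho$, which contains $\hat w$ and $\bar w$. Using $\|\bar w\|^2\le\mathbb E_\pi\|w\|^2$ and Lemma 1,
$$C\sum_i\xi_i\ \ge\ A(\bar w)-\mathbb E_\pi M\ \ge\ \big(P(\hat w)-\tfrac g4\big)-\big(\min M+\tfrac g4\big)\ \ge\ \tfrac g2 .$$
By Lemma 3, the expected increase of $\Psi$ in Line 5 is at least
$$\sum_i\frac{q_i}{3Q}\cdot\frac{\tau C(\xi_i)_+}{700\,q_i}\ \ge\ \frac{\tau g}{4200\,Q}. \tag{4}$$

*Counting.* Since $\Psi$ never decreases, Eqs. (2) and (4) show that the expected number of accurate iterations that are not ready is $O(\Lambda Q/\tau)$.

Line 5 can only raise $\min M$, so a ready iteration ends the phase with probability $1/l$. The expected number of ready iterations is therefore at most $l$.

The expected number of all iterations is at most twice that of the accurate ones, and each iteration makes two calls in expectation. By Eq. (3) and $\tau=g/(4d)$, the phase uses
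$$O\Big(\Lambda\big(1+(t-1)CR^2+G\sqrt{d/g}\,\big)\Big)$$
passes in expectation. There are $O(\Lambda)$ phases, and the terms $G\sqrt{d/g}$ form a geometric series with sum $O(G\sqrt{d/\epsilon})$. $\square$

### 3.3 General Finite Sums

The proof used only that each $h_i$ is convex, nonnegative and $R$-Lipschitz with $h_i(0)\le\Delta_0$, and that a call returns a supporting affine function. It therefore applies beyond structured prediction.

**Corollary 1.** *Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, let $F=\frac1n\sum_if_i$, and let $0<\epsilon<1$. A point $w\in\mathbb R^d$ with $F(w)\le\min_{\|v\|\le1}F(v)+\epsilon$ can be found with an expected number*
$$O\Big(n\log^2\frac2\epsilon+\frac{\sqrt d}\epsilon\log\frac2\epsilon\Big)$$
*of calls, each returning the value and a subgradient of one $f_i$.*

*Proof.* Let $h_i=(f_i-f_i(0)+1)_+$. This equals $f_i-f_i(0)+1$ on the unit ball and is at least that large elsewhere. Apply Theorem 1 with $l=n$, $t=R=\Delta_0=1$, $C=1/(n\epsilon)$ and target error $1/2$. Then $nG=1/\epsilon$ and $\Lambda=O(\log(2/\epsilon))$. For $\|v\|\le1$, the inequality $P(w)\le P(v)+\frac12$ gives $F(w)/\epsilon\le F(v)/\epsilon+1$. $\square$

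## 4 A Lower Bound

We now show that the factor $d$ in the error cannot be avoided.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $t\in\{1,2\}$, $GR\le\Delta_0$ and $2\le d\le l$, and let $k$ be an integer with $1\le k\le c\sqrt{d/\log l}$. For every randomized black-box learner that makes at most $k$ passes, there is a training set with finite output spaces on which, with probability at least $1/4$, its error is at least*
$$\frac{c\,G^2d}{k^3\log l}.$$

The condition $GR\le\Delta_0$ means $CR^2\le\Delta_0$ for the L1 loss and $CR^2\le1$ for the L2 loss. The learner may use unlimited memory and computation.

### 4.1 The Training Set

Set
$$T=256k,\quad \alpha=\frac1{4T},\quad b=\lceil512\,T^2\log l\rceil,\quad J=\lfloor d/b\rfloor,\quad N=\lfloor l/J\rfloor .$$
For small enough $c$ we have $J\ge1$, and then $N\ge b\ge2T$. The instance consists of $J$ independent blocks, each with its own $b$ features and $N$ examples. Leftover features are unused, and leftover examples have only their true structure.

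Each block hides a chain of $T$ links, held by $T$ of its examples. A link stays invisible until the previous one has been found, so the learner must search the block again for each link.

**Links** Draw uniformly random orthonormal vectors $v_1,\dots,v_T\in\mathbb R^b$. Independently, draw distinct examples $i_1,\dots,i_T$ uniformly from the block. For $z\in\mathbb R^b$, write $z_s=v_s^Tz$ and $z_0=\alpha$. The links are
$$p_s(z)=\tfrac12(z_{s-1}-z_s-\alpha^2),\qquad s=1,\dots,T .$$

**Walls** For $0\le s\le T$, let
$$o_s=\sum_{j=1}^s(\alpha-j\alpha^2)v_j,\qquad\rho_s=(T-s)\alpha^2 .$$
Note that $\|o_s\|\le1/4$ and $\rho_0=\alpha/4$. Fix a finite ordered set $\mathcal N$ of unit vectors, independent of the random choices, such that every unit vector is within $\alpha/8$ of one of them. Define
$$H_s(u)=\max_{0\le j\le s}\big(u^To_j+\rho_j\big),\qquad \omega_s(z)=\max\Big(0,\ \max_{u\in\mathcal N}\big[u^Tz-H_s(u)\big]\Big).$$

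**Examples** Example $i_s$ receives the function $f_{i_s}=\max(\omega_T,p_s)$. Every other example in the block receives $f_i=\omega_T$. Ties favor the zero piece, then the pieces from $\mathcal N$ in order, and finally the link.

Every affine piece has the form $\beta+u^Tz$ with $\|u\|\le1$ and $|\beta|<1/2$. We turn it into a structure with feature difference $-Ru$ and distance $\Delta_0/2+GR\beta$, which lies in $(0,\Delta_0)$. If $Gz$ is the part of $w$ in this block, then
$$h_i(w)=\Delta_0/2+GR\,f_i(z).$$
Up to an additive constant, the block contributes
$$G^2\Big(\tfrac12\|z\|^2+\sum_if_i(z)+(t-1)CR^2\sum_if_i(z)^2\Big) \tag{5}$$
to $P$. At $z=o_T$ all the $f_i$ vanish, so the minimum of Eq. (5) is at most $G^2T\alpha^2/2=G^2\alpha/8$.

### 4.2 What an Inference Call Reveals

Let $\Pi_s$ be the projection onto the orthogonal complement of $v_1,\dots,v_s$. Let $u_s(z)$ be the first maximizer of $u^Tz-H_s(u)$ in $\mathcal N$. We call $z$ *$s$-blind* if
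$$|v_j^Tz|\le\alpha\|\Pi_sz\|\quad\text{and}\quad|v_j^Tu_s(z)|\le\alpha\qquad\text{for all }j>s .$$

**Lemma 4.** *Let $z$ be $s$-blind.*

*(a) For each example other than $i_{s+1}$, the result of inference at $z$ is unchanged if $\omega_T$ is replaced by $\omega_s$ and the links $p_j$ with $j>s$ are deleted.*

*(b) If $s<T$, then Eq. (5) at $z$ exceeds its minimum by at least $G^2\alpha/8$.*

*Proof.* We first show that
$$\|\Pi_sz\|\le2\omega_s(z)+\alpha/2. \tag{6}$$
We may assume $\Pi_sz\ne0$. Since $H_s\le1/2$ on $\mathcal N$, a net point near $z/\|z\|$ gives $\|z\|\le2\omega_s(z)+1$. The vector $\Pi_sz$ is orthogonal to $o_0,\dots,o_s$, so a net point near $\Pi_sz/\|\Pi_sz\|$ gives
$$\omega_s(z)\ge\|\Pi_sz\|-\tfrac\alpha4-\tfrac\alpha8\big(\|z\|+\tfrac14\big).$$
The two inequalities together imply Eq. (6).

(a) Let $u=u_s(z)$. For $j>s$, blindness gives
$$u^To_j+\rho_j\le u^To_s+(j-s)\alpha^2+\rho_j=u^To_s+\rho_s .$$
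Hence $H_T(u)=H_s(u)$. Since $H_T\ge H_s$ on all of $\mathcal N$, the functions $\omega_T$ and $\omega_s$ select the same piece at $z$. Write $\omega$ for their common value.

For $j\ge s+2$, Eq. (6) gives
$$p_j(z)\le\alpha\|\Pi_sz\|-\alpha^2/2\le2\alpha\omega\le\omega ,$$
so this link is not returned. The only other deleted link belongs to $i_{s+1}$.

(b) The first $s+1$ links telescope. By Eq. (6) and $(s+1)\alpha^2\le\alpha/4$,
$$\sum_{j=1}^{s+1}p_j(z)=\tfrac12\big(\alpha-z_{s+1}-(s+1)\alpha^2\big)\ge\tfrac\alpha4-\alpha\omega .$$
At least one example holds no link and contributes $\omega$, and all the $f_i$ are nonnegative. Hence $\sum_if_i(z)\ge\alpha/4$. So Eq. (5) is at least $G^2\alpha/4$ at $z$, while its minimum is at most $G^2\alpha/8$. $\square$

### 4.3 Proof of Theorem 2

By averaging, it suffices to consider a deterministic learner on the random training set.

**An idealized run** Give each block a *level* $s$, initially $0$. When the learner calls example $i_{s+1}$ of a block, we first raise that block's level by one. Every call is then answered using only $\omega_s$ and $p_1,\dots,p_s$, where $s$ is the current level.

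Let $\mathcal E$ be the event that every query is blind at the level used to answer it, and that the output is blind at the final level of every block. After the level is updated, the queried example is never $i_{s+1}$. By Lemma 4(a), the real and idealized runs therefore coincide on $\mathcal E$.

**Queries are blind** Consider one query in the idealized run, or the part of the output in one block, at level $s$. Condition on the history, on all the examples $i_j$, on the other blocks, and on $v_1,\dots,v_s$. Then $z$ and $u_s(z)$ are fixed. Each $v_j$ with $j>s$ is uniform on the unit sphere of the range of $\Pi_s$, which has dimension at least $b/2$.

For $v$ uniform on the unit sphere of $\mathbb R^m$ and $\|u\|\le1$, the standard bound on spherical caps gives $\Pr(|v^Tu|>\alpha)\le2e^{-m\alpha^2/2}$ (Ball, 1997). A union bound yields
$$\Pr(\mathcal E\text{ fails})\le(kl+J)\cdot4T\,e^{-b\alpha^2/4}\le4l^3\cdot l^{-8}\le\tfrac14 .$$

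**Few links are found** When a block reaches level $s<T$, the example $i_{s+1}$ is uniform among $N-s\ge N/2$ candidates. Until it is called, the idealized run does not depend on which candidate it is. So it is found within the next $N/16$ calls to that block with probability at most $1/8$. In expectation, at most $JT/8$ links are found this quickly.

Every other link that is found costs more than $N/16$ calls. There are at most $16kl/N\le32kJ=JT/8$ such links.

The expected number of links found is thus at most $JT/4$. By Markov's inequality, with probability at least $1/2$, at least $J/2$ blocks finish below level $T$.

**The error** With probability at least $1/4$, this event and $\mathcal E$ both occur. The objective separates over the blocks, so Lemma 4(b) gives an error of at least
$$\frac J2\cdot\frac{G^2\alpha}8=\frac{G^2J}{64T}\ge\frac{G^2d}{128\,bT}\ge\frac{c\,G^2d}{k^3\log l}.\qquad\square$$

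### 4.4 Comparison of the Bounds

Fix $C$, $R$ and $\Delta_0$ with $GR\le\Delta_0$, and let $d\le l$. At $\epsilon=G^2d$ we have $\Lambda=O(\log l)$, so Algorithm 1 reaches this error in $O(\log^2l)$ expected passes.

Conversely, let $k$ be polylogarithmic in $l$ and at most $c\sqrt{d/\log l}$. By Theorem 2, no black-box learner making $k$ passes can reliably improve on $G^2d$ by more than a polylogarithmic factor. In this setting, $G^2d$ is therefore the best error attainable with a Perceptron's budget, up to such factors. The earlier guarantee for that budget was $G^2l$.

## 5 Conclusion

We have shown that saved structures can be used to obtain a provably faster rate from ordinary loss-augmented inference. Running inference at the Gibbs mean of the working set objective gives error $\tilde O(G^2d/k^2)$ after $k$ passes, once $k$ exceeds the additive term in Theorem 1. Under the conditions of Theorem 2, this is optimal up to polylogarithmic factors for polylogarithmic $k$.

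Three questions remain. First, our bounds decay as $k^{-2}$ and $k^{-3}$, and we do not know the right exponent. Second, the lower bound uses abstract output spaces, so a learner that inspects a chain or tree model directly may do better. Third, our guarantee counts inference calls, and we have not evaluated the sampling step in practice. A natural next step is to replace it by dual coordinate descent on randomly perturbed working set objectives.
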